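# Limits of last-layer kernel surrogates for univariate regression with deep Tanh networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Conjugate Kernel (CK), which uses only the last hidden layer of a network, has been proposed as an inexpensive substitute for the empirical Neural Tangent Kernel (NTK). Qadeer et al. bound the CK regression error in terms of the NTK error, with a factor that depends on the network and the target. We determine how far this factor can be lowered.

We consider Tanh networks on an interval, with a fixed number $L\ge2$ of hidden layers of large width $m$. The network is either at Gaussian initialization or is a polynomially small random perturbation of any network satisfying three explicit regularity conditions. We prove that, with high probability, its NTK features approximate all functions that are analytic and bounded by one on a fixed neighbourhood of the interval with error $\exp(-m^2/\operatorname{polylog}m)$. Up to the logarithms, this is the best rate allowed by the number of parameters.

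For a random analytic target, the CK error is at least $\exp(-m\operatorname{polylog}m)$ with high probability. For perturbed networks this holds however they were trained, provided each parameter had polylogarithmically many bits before the perturbation. Thus, for noiseless data on fine grids and in exact arithmetic, the NTK gives at least $m/\operatorname{polylog}m$ times as many correct digits as the CK. The factor of Qadeer et al. can be replaced by its square root, but by no smaller fixed power.

**Keywords:** Finite-width neural networks, Neural Tangent Kernel, Conjugate Kernel, Function regression, Spectral accuracy, Lower bounds

## 1 Introduction

Linearizing a neural network in all of its parameters gives a kernel machine based on the Neural Tangent Kernel (NTK) [2]. Linearizing in the output layer alone gives the much cheaper Conjugate Kernel (CK) [3]. Qadeer et al. [1] compared the two at finite width. They proved two-sided bounds between the errors, observed similar accuracy for Tanh networks on univariate analytic targets, and concluded that little is lost by using the CK when the activation is regular. Wilson et al. [4] reached a similar conclusion for uncertainty quantification. They found the NTK to be better only when the samples greatly outnumber the width, and their experiments suggest that training removes this advantage.

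In high input dimension, tangent features are known to approximate more than last-layer features [5], and the NTK can be invertible once the parameters slightly outnumber the samples [6, 7]. These arguments require a growing dimension. In fixed dimension, Madden [8] bounded the generic rank of the Jacobian of a deep network from below, but a rank bound does not say which functions lie near the span of the features. Optimal Sobolev rates and spectral rates have recently been proved for shallow random features [9, 10, 11]. These are rates in the number of neurons. We know of no earlier result in fixed dimension showing that the tangent features of a deep network attain such rates in the number of *weights*.

In this article, we prove such a result for univariate Tanh networks with a fixed number $L\ge2$ of hidden layers of width $m$. It holds with high probability at Gaussian initialization, and after a tiny random perturbation of any network that is regular in the sense of Section 3. The NTK features approximate analytic functions with error $\exp(-m^2/\operatorname{polylog}m)$ (Theorem 4.1). For a random analytic target, the CK error is at least $\exp(-m\operatorname{polylog}m)$, and no training procedure that stores polylogarithmically many bits per parameter can change this (Theorem 5.1). Together, these bounds identify the optimal exponent in the constants of [1] (Theorem 5.2). The results are asymptotic in $m$ and assume noiseless data and exact arithmetic.

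The difficulty is that the $m^2$ relevant features are products of only about $2m$ functions, so they cannot be treated as independent samples. We handle all the features of one neuron together, through a determinant, and use symmetric functions to show that these determinants span enough. The other ingredients are familiar: leverage scores [12], differentiating an activation to produce monomials [13], smoothed analysis [14], and the entropy of analytic functions [15].

## 2 Preliminaries

Let $\sigma=\tanh$ and $z^{(0)}=x\in[-1,1]$. We consider networks
$$
p^{(l)}=W^{(l)}z^{(l-1)}+b^{(l)},\quad z^{(l)}=\sigma(p^{(l)})\in\mathbb R^m\quad(1\le l\le L),\qquad f_{\rm NN}=W^{(L+1)}z^{(L)}+b^{(L+1)} .
$$
The parameter vector is $\theta$, and its length $n_\theta$ is at most $Lm^2$ for large $m$. The NTK has feature map $\Phi_{\rm NTK}=\nabla_\theta f_{\rm NN}$ and the CK has feature map $(1,z^{(L)})$. Their components span spaces $\mathcal S_{\rm CK}\subset\mathcal S_{\rm NTK}$. Writing $h=(1,z^{(L-1)})$ and $p_i=p_i^{(L)}$, the components of $\Phi_{\rm NTK}$ include
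$$
W^{(L+1)}_i\,\sigma'(p_i)\,h_j,\qquad 1\le i\le m,\quad 0\le j\le m. \tag{1}
$$

We write $\|\cdot\|$ for the norm of $L^2[-1,1]$ and $|\cdot|$ for the Euclidean norm. As in [1], the training norm $\|\cdot\|_0$ and test norm $\|\cdot\|_1$ are the trapezoidal approximations of $\|\cdot\|$ with $N$ and $\tau N$ equal subintervals, where $\tau>1$ is an integer. The kernel approximations $f_{\rm CK}$ and $f_{\rm NTK}$ minimize $\|f-g\|_0$ over $g$ in the respective spaces.

For $0<t\le1$, let $E_t=\{\cos w:|\operatorname{Im}w|<t\}$ be the Bernstein ellipse, and set $|g|_t=\sup_{E_t}|g|$. We put $E_0=[-1,1]$. We use the following standard facts; see [16, 17] for (b) and (c).

**(a)** The set $E_t$ is convex, lies within $\sinh t$ of $[-1,1]$, and is at distance at least $s^2/2$ from the complement of $E_{t+s}$. On the strip $|\operatorname{Im}z|\le\pi/4$, we have $|\sigma|\le1$ and $|\sigma'|\le2$.

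**(b)** If $g$ is holomorphic on $E_t$, its $k$th Chebyshev coefficient is at most $2e^{-kt}|g|_t$ in modulus. The truncation $\Pi_ng$ to degrees below $n$ therefore satisfies
$$
|g-\Pi_ng|_{t/2}\le (8/t)\,e^{-nt/2}\,|g|_t. \tag{2}
$$

**(c)** A polynomial $g$ of degree below $n$ satisfies $|g|_t\le ne^{nt}\|g\|$ and $\|g'\|\le n^2\|g\|$. The trapezoidal error for $\int g^2$ is at most $N^{-1}\int|(g^2)'|$, so
$$
\tfrac12\|g\|\le\|g\|_\nu\le2\|g\|\qquad(\nu=0,1)\quad\text{if } N\ge5n^2. \tag{3}
$$

**(d)** (Brudnyi–Ganzburg [18].) If a real polynomial of degree at most $n$ is bounded by $1$ on a subset of relative measure $\varepsilon$ of a convex body in $\mathbb R^d$, then it is bounded by $(4d/\varepsilon)^n$ on the whole body.

## 3 Problem formulation

Let $\beta=\|f_{\rm NTK}\|_0/\|f\|_0$ and suppose that $\beta<1$. Lemma 4.4 and Theorem 4.2 of [1] give
$$
\|f-f_{\rm CK}\|_0\le\frac{\|f-f_{\rm NTK}\|_0}{1-\beta},\qquad
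\|f-f_{\rm CK}\|_1^2\le\frac{4\tau\,\|f-f_{\rm NTK}\|_1^2}{(1-\beta)^2}+\frac{32\operatorname{Lip}(f-f_{\rm CK})^2}{N^2}. \tag{4}
$$
These bounds make the kernels comparable only if $1/(1-\beta)$ can be replaced by something moderate. We ask whether this is possible for typical networks and targets.

Fix $L\ge2$, $A\ge1$ and $\kappa\ge2L+2$, and set
$$
K=(\log m)^A,\qquad \delta=m^{-\kappa}.
$$
Throughout, $m$ is sufficiently large in terms of $L,A,\kappa$ and the constants $\sigma_w,\sigma_b,\rho$ introduced below. The letter $C$ denotes constants that depend only on these quantities. In particular, $K\ge\log m$, while every fixed power of $K$ is less than $\sqrt m$.

We call a network **regular** if the following conditions hold.

- **(R1)** Every parameter is at most $m$ in modulus. Every hidden pre-activation $p$ is holomorphic on $E_{1/K}$, where it satisfies $|p|\le K$ and $|\operatorname{Im}p|\le1/8$.
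- **(R2)** At least $m/K$ neurons of layer $L-1$ satisfy $|dz^{(L-1)}_j/dx|\ge1/K$ on $[-1,1]$.
- **(R3)** At least $m/K$ neurons of layer $L$ satisfy $e^{2|p_i|}\le K$ on $[-1,1]$.

Thus a small fraction of the neurons in layer $L-1$ must be monotone, and a small fraction in layer $L$ must be unsaturated. No linear independence is assumed, and all the neurons of a layer may coincide. We study two settings.

- **(I) Initialization.** The parameters are independent centred Gaussians. Biases have variance $\sigma_b^2>0$. Weights have variance $\sigma_w^2/d$, where $\sigma_w>0$ and $d$ is the width of the preceding layer. Here $A$ is taken sufficiently large in terms of $L$.
- **(II) Perturbation.** The vector $\theta$ is uniform in the cube $\theta_0+[-\delta,\delta]^{n_\theta}$, where $\theta_0$ is any regular network, trained or not.

Appendix A reduces (I) to (II) at a cost of $C/m$ in probability, so we work in (II).

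Regularity persists throughout the cube. Indeed, let $\epsilon_l$ be the largest change on $E_{1/K}$ of a pre-activation in layer $l$. By (a), we have $\epsilon_1\le3\delta$ and, inductively, $\epsilon_{l+1}\le2m^2\epsilon_l+(m+1)\delta$. Hence $\epsilon_l\le1/m$ for $l\le L$. Using Cauchy's estimate for the derivative in (R2), we see that (R1)–(R3) hold in the whole cube, on the same ellipse and for the same neurons, with each bound relaxed by a factor of two.

## 4 Accuracy of the tangent features

### 4.1 Preliminaries

Set
$$
R=\lfloor m/K^5\rfloor,\qquad s=K^{-8},\qquad \eta=e^{-m/K^3}\le m^{-KR}.
$$
The argument has two parts. A dimension count shows that some neuron is largely redundant, in the sense that the other neurons approximate many combinations of its features. We then show that a neuron can be redundant for a non-negligible set of its weights only if the others already approximate all analytic functions, apart from fewer than $R$ directions. Repeating the argument with fresh neurons removes these directions.

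### 4.2 Two lemmas

**Lemma 4.1.**

*(i) Let $X_1,\dots,X_k$ be linear maps from $\mathbb R^r$ into a space of dimension at most $kr/4$. There exist an index $i$ and a subspace $V\subset\mathbb R^r$ with $\dim V\ge r/2$ such that, for every $v\in V$,*
$$
X_iv=\sum_{j\ne i}X_jv_j\quad\text{for some } v_j\in\mathbb R^r \text{ with }\sum_{j\neq i}|v_j|^2\le4|v|^2 .
$$

*(ii) Let $\xi_1,\dots,\xi_k$, with $k\le m$, be independent random vectors. Let $\mathcal A_1,\dots,\mathcal A_k$ be events, at least one of which always occurs. With probability at least $1-1/m$, there is an $i$ with $\mathbb P(\mathcal A_i\mid\xi_j,\ j\ne i)\ge m^{-2}$.*

**Proof.** (i) Let $P$ be the orthogonal projection of $(\mathbb R^r)^k$ onto the orthogonal complement of the kernel of $(v_j)\mapsto\sum X_jv_j$. Its trace is at most $kr/4$, so some diagonal block $P_{ii}$ has trace at most $r/4$. Let $V$ be spanned by the eigenvectors of $P_{ii}$ with eigenvalue at most $1/2$. Then $\dim V\ge r/2$.

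Given $v\in V$, place $(I-P_{ii})|_V^{-1}v$ in block $i$, put zeros elsewhere, and apply $I-P$. The result lies in the kernel, has $i$th block $v$, and has norm at most $2|v|$. The negatives of its other blocks are the required $v_j$.

(ii) Let $\mathcal N_i$ be the event that the $i$th conditional probability is below $m^{-2}$. Then $\mathbb P(\mathcal A_i\cap\mathcal N_i)\le m^{-2}$, and $\bigcap_i\mathcal N_i\subset\bigcup_i(\mathcal A_i\cap\mathcal N_i)$. ∎

Next, we show that layer $L-1$ nearly contains the first $R$ powers of a suitable coordinate. It will be essential that the $k$th power needs coefficients of size only $m^{Ck}$.

**Lemma 4.2.** *With probability at least $1-1/m$ over the first $L-1$ layers, there exist a holomorphic map $\chi:E_{4s}\to E_{1/(2K)}$, which maps $[-1,1]$ bijectively onto itself, and functions $q_k=v_k\cdot h$ with $v_k\in\mathbb R^{m+1}$, such that*
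$$
|v_k|\le m^{Ck},\qquad |q_k(\chi(y))-y^k|\le\eta\quad(y\in E_{4s},\ 1\le k\le R). \tag{5}
$$

**Proof.** Take $\lceil m/K\rceil$ neurons from (R2), and condition on all parameters except their biases. Apply Lemma 4.1(i), with $r=1$, to their truncations $\Pi_nz_j^{(L-1)}$, where $n=\lfloor m/(4K)\rfloor$. By (2), one of these neurons is always within $\epsilon=e^{-m/(10K^2)}$, on $E_{1/(2K)}$, of a combination of the others with coefficient norm at most $2$.

The other neurons do not depend on the bias of this one. By Lemma 4.1(ii), with probability at least $1-1/m$, there are therefore a neuron and a compact set $\Gamma\subset[-\delta,\delta]$ of measure at least $\delta m^{-2}$ such that
$$
|\sigma(p+b)-v(b)\cdot h|_{1/(2K)}\le\epsilon,\qquad |v(b)|\le2\qquad(b\in\Gamma). \tag{6}
$$
Here $p$ is the pre-activation of that neuron with its bias unperturbed.

*Derivatives in the bias.* Choose $b_0,\dots,b_m\in\Gamma$ to maximize $\prod_{i<j}|b_i-b_j|$. By maximality, the associated Lagrange polynomials $\ell_j$ are bounded by $1$ on $\Gamma$. Some $b^*\in\Gamma$ is at distance at least $\delta m^{-4}$ from every $b_j$. Differentiating the product that defines $\ell_j$ gives
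$$
|\ell_j^{(k)}(b^*)|\le(m^5/\delta)^k|\ell_j(b^*)|\le(m^5/\delta)^k .
$$
On $E_{1/K}$, we have $|\sigma(p+b)|\le1$ for complex $b$ with $|b-b^*|\le1/2$. The Taylor polynomial in $b$ of degree $m$ about $b^*$ thus has error at most $2(4\delta)^{m+1}\le\epsilon$ on $\Gamma$. Write this polynomial in the Lagrange basis, differentiate at $b^*$, and use (6). For $0\le k\le m$, we find that $\sigma^{(k)}(p+b^*)$ is within $m^{C(k+1)}\epsilon$, on $E_{1/(2K)}$, of some $v\cdot h$ with $|v|\le m^{C(k+1)}$.

*Powers.* Put $Y=\sigma(p+b^*)$. The identity $\sigma^{k+1}=\sigma^{k-1}-(\sigma^k)'/k$ shows by induction that $Y^k$ is a combination of $1$ and of $\sigma^{(j)}(p+b^*)$, $j<k$, with coefficients of total modulus at most $2^k$.

By (R2), $Y$ maps $[-1,1]$ bijectively onto a subinterval of $[-1,1]$ of length at least $1/K$. Choose $y=aY+a'$ to map $[-1,1]$ onto itself. Then $1\le|a|\le2K$ and $|a'|\le2K$. For $1\le k\le R$, it follows that $y^k$ is within $m^{Ck}\epsilon\le\eta$, on $E_{1/(2K)}$, of some $v_k\cdot h$ with $|v_k|\le m^{Ck}$.

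*The inverse map.* Let $U\subset E_{1/(2K)}$ be the $K^{-6}$-neighbourhood of $[-1,1]$. Cauchy's estimate gives $|Y''|\le128K^4$ on $U$. Hence $\operatorname{Re}Y'$ has constant sign on $U$ and modulus at least $1/(4K)$. Since $U$ is convex,
$$
|y(z)-y(z')|\ge|z-z'|/(4K)\qquad(z,z'\in U).
$$
Thus $y$ is injective on $U$. By Rouché's theorem, its image contains the $K^{-7}/4$-neighbourhood of $[-1,1]$, and hence contains $E_{4s}$. Take $\chi=y^{-1}$. ∎

From now on, we fix the first $L-1$ layers so that (5) holds, and set $q_0=1$. Note that $|q_k|\le2$ on $[-1,1]$.

### 4.3 Two lemmas on determinants

For $1\le r\le R$ and $\boldsymbol x\in[-1,1]^r$, define
$$
\Delta(\boldsymbol x)=\det\big[q_{j-1}(x_a)\big]_{a,j=1}^r,\qquad Q_k(\boldsymbol x)=\sum_{a=1}^rq_k(x_a),\qquad Q=(Q_1,\dots,Q_r).
$$
The weight of a multi-index $\alpha$ is $w(\alpha)=\sum_kk\alpha_k$.

If the $q_k$ were exact monomials, every antisymmetric polynomial would be $\Delta$ times a polynomial in $Q$. The error $\eta$ in (5) is far larger than the accuracy we need, so we cannot simply substitute monomials. The next lemma removes that error by a change of variables.

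**Lemma 4.3.** *Let $\phi_1,\dots,\phi_r$ be holomorphic on $E_{1/K}$ with $|\phi_j|_{1/K}\le1$, and let $1\le n\le m^3$. There is a polynomial $\mathcal P(Z)=\sum_{w(\alpha)\le n}c_\alpha Z^\alpha$ such that*
$$
\sum_\alpha|c_\alpha|\le m^{Cr^2}5^n,\qquad
\sup_{[-1,1]^r}\big|\det[\phi_j(x_a)]-\Delta\,\mathcal P(Q)\big|\le m^{Cr^2}e^{-sn/2}.
$$

**Proof.** We compose every function with $\chi$ and work in the variables $\boldsymbol y=(y_1,\dots,y_r)$.

*Step 1: dividing by $\Delta$.* Let $\boldsymbol y\in E_{3s}^r$. The Hermite–Genocchi formula and Cauchy's estimate bound the divided differences of a holomorphic function $g$ by
$$
|g[y_1,\dots,y_a]|\le(2/s^2)^{a-1}|g|_{4s}\le m^r|g|_{4s}.
$$
Set $D_\phi=\det\big[\phi_j[y_1,\dots,y_a]\big]$ and $D_q=\det\big[q_{j-1}[y_1,\dots,y_a]\big]$. These are the quotients of $\det[\phi_j(y_a)]$ and $\Delta$ by the Vandermonde determinant. They are symmetric and holomorphic, and $|D_\phi|\le r!\,m^{r^2}$.

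At a fixed $\boldsymbol y$, replace $q_{j-1}$ by the combination of $q_0,\dots,q_{j-1}$ whose coefficients are those of $\prod_{b<j}(y-y_b)$. This leaves $D_q$ unchanged. The divided differences of these products form the identity matrix. By (5), the new matrix therefore differs from the identity by at most $(3m)^r\eta\le m^{-3}$ in each entry, so $|D_q|\ge1/2$. Consequently, $S=D_\phi/D_q$ is symmetric and holomorphic on $E_{3s}^r$, with
$$
|S|\le m^{Cr^2},\qquad \det[\phi_j(y_a)]=\Delta\,S .
$$

*Step 2: writing $S$ as a function of $Q$.* Let $\omega(\boldsymbol y)=(\sum_ay_a^k)_{k=1}^r$ be the power-sum map, and set $\Omega_t=\omega(E_t^r)$. Each point of $\mathbb C^r$ is the vector of power sums of the roots of a unique monic polynomial of degree $r$. For $t>0$, the set $\Omega_t$ is open, and every symmetric holomorphic function on $E_t^r$ is a holomorphic function of $\omega$. This is clear where the roots are distinct, and follows elsewhere from Riemann's extension theorem. Write $S=\widetilde S\circ\omega$.

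Put $\epsilon=m^{-5r}$. We claim that, for $0\le t\le3s$,
$$
Z\in\Omega_t,\quad|Z'-Z|_\infty\le\epsilon\quad\Longrightarrow\quad Z'\in\Omega_{t+s}. \tag{7}
$$
The $j$th elementary symmetric function equals
$$
\sum_{w(\alpha)=j}\pm\frac{Z^\alpha}{\prod_kk^{\alpha_k}\alpha_k!}, \tag{8}
$$
and the moduli of these coefficients sum to $1$. Since $|Z_k|,|Z_k'|\le(3r)^k\le m^k$, the monic polynomials belonging to $Z$ and $Z'$ differ at any $z$ by at most $r^2m^r\epsilon\max(1,|z|)^r$. If $z\notin E_{t+s}$, each root $y_a$ of the first polynomial satisfies $|z-y_a|\ge\max(1,|z|)/m$. The first polynomial then has modulus at least $m^{-r}\max(1,|z|)^r$ at $z$, so the second cannot vanish there. This proves (7).

By (5), we have $Q=\omega+\mathcal R\circ\omega$, where $\mathcal R$ is holomorphic on $\Omega_{4s}$ and $|\mathcal R|_\infty\le r\eta\le\epsilon/2$. By (7) and Cauchy's estimate, the derivative of $\mathcal R$ has $\ell^\infty$ operator norm at most $1/2$ on $\Omega_{3s}$.

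For $Z\in\Omega_{2s}$, the map $Z'\mapsto Z-\mathcal R(Z')$ is therefore a contraction of the closed polydisc of radius $\epsilon$ about $Z$. Its fixed point $\Psi(Z)\in\Omega_{3s}$ is holomorphic in $Z$, being a uniform limit of holomorphic iterates. For $\boldsymbol y\in[-1,1]^r$, we have $Q(\boldsymbol y)\in\Omega_s$ by (7), and $\Psi(Q(\boldsymbol y))=\omega(\boldsymbol y)$ by uniqueness. Hence
$$
S=(\widetilde S\circ\Psi)(Q)\quad\text{on }[-1,1]^r. \tag{9}
$$

*Step 3: polynomial approximation.* The function $\widetilde S\circ\Psi\circ\omega$ is symmetric, holomorphic and bounded by $m^{Cr^2}$ on $E_{2s}^r$. Its tensor Chebyshev coefficients of total degree $k$ are at most $2^rm^{Cr^2}e^{-2sk}$. Truncation at total degree $n$ thus has error at most $m^{Cr^2}(8/s)^re^{-sn/2}$ on $E_s^r$.

The truncation is a symmetric polynomial, so it equals $\mathcal P\circ\omega$ for some $\mathcal P$ of weight at most $n$. Then $\mathcal P$ approximates $\widetilde S\circ\Psi$ on $\Omega_s$ with the same error. The asserted approximation follows from (9) and $|\Delta|\le r!\,2^r$.

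Finally, if $|Z|_\infty\le1$, then (8) shows that the corresponding roots have modulus at most $2$. On that disc, the $k$th Chebyshev polynomial is bounded by $5^k$. So $|\mathcal P|\le m^{Cr^2}(n+1)^r5^n$ on the unit polydisc. Cauchy's estimate gives the same bound for each of its at most $(n+1)^r$ coefficients. ∎

Let $\operatorname{vol}(g_1,\dots,g_r)$ denote the square root of the Gram determinant of $g_1,\dots,g_r$ in real $L^2[-1,1]$. In the next lemma, $B$ will later measure the error of approximation by the other neurons.

**Lemma 4.4.** *Let $p$ be the pre-activation of a neuron from (R3), with its own weights and bias unperturbed. Let $B$ be a linear operator on $L^2[-1,1]$ of norm at most $1$, let $1\le r\le R$, and let $rm^{3/2}\le T\le m^3$. Suppose that*
$$
\operatorname{vol}\big(B[\sigma'(p+u\cdot h)q_0],\dots,B[\sigma'(p+u\cdot h)q_{r-1}]\big)\le e^{-T}
$$
*for $u$ in a subset of $[-\delta,\delta]^{m+1}$ of relative measure at least $m^{-2}$. Then, for all $\phi_1,\dots,\phi_r$ holomorphic on $E_{1/K}$ and real on $[-1,1]$,*
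$$
\operatorname{vol}(B\phi_1,\dots,B\phi_r)\le e^{-T/K^{16}}\prod_j|\phi_j|_{1/K}.
$$

**Proof.** Normalize so that $|\phi_j|_{1/K}\le1$. The volume of $g_1,\dots,g_r$ is the maximum of $|\det[\langle e_a,g_j\rangle]|$ over orthonormal $e_1,\dots,e_r$. Fix such a family and put $\mu_a=B^*e_a$, so that $\|\mu_a\|\le1$. It suffices to bound $\det[\int\mu_a\phi_j]$.

For a complex function $g$ on $[-1,1]$, define
$$
\mathcal D(g)=\det\Big[\int\mu_a\,g\,q_{j-1}\Big]=\int_{[-1,1]^r}\Delta(\boldsymbol x)\prod_ag(x_a)\mu_a(x_a)\,d\boldsymbol x .
$$
If $\sup|g|\le48K$, then $|\mathcal D(g)|\le(144rK)^r\le m^r$.

*Step 1: smallness on a polydisc.* The function $F(u)=\mathcal D(\sigma'(p+u\cdot h))$ is holomorphic and bounded by $m^r$ for $|u|_\infty\le1/(4m)$. By hypothesis, $|F|\le e^{-T}$ on the given subset. Let $F_n$ be its Taylor polynomial of total degree $n=\lfloor T/K^2\rfloor$. For $|u|_\infty\le\delta$, we have $|F-F_n|\le m^r(4m\delta)^n$.

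By (d), extending a bound on $F_n$ from the subset to the real cube costs a factor $(8m^3)^n$. Extending it further to complex $u$ with $|u|_\infty\le\delta/2$ costs a factor $3^n$. This follows from Bernstein's growth inequality for the polynomial $t\mapsto F_n(\operatorname{Re}u+t\operatorname{Im}u)$, evaluated at $t=\mathrm i$. Since $\delta\le m^{-6}$, we obtain
$$
|F(u)|\le(24m^3)^n\big(e^{-T}+2m^r(4m\delta)^n\big)\le e^{-T/2}+2m^{r-n}\le e^{-T/K^2}\qquad(|u|_\infty\le\delta/2). \tag{10}
$$

*Step 2: sending the bias to infinity.* Fix a complex $u$ with $|u|_\infty\le\delta/4$. Put $g=e^{2(p+u\cdot h)}$ and
$$
G(\zeta)=\mathcal D\big(g/(g+\zeta)^2\big).
$$
By (R3), we have $|g|\ge1/(3K)$, and $\operatorname{Re}g\ge|g|/2$ because $u\cdot h$ is small. Let $c=1/(12K)$. On the half-plane $\operatorname{Re}\zeta>-c$, it follows that $|g+\zeta|\ge|g|/4$. Hence $G$ is holomorphic and bounded by $m^r$ there.

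For $\zeta=e^{-2t}$, we have $\sigma'(p+u\cdot h+t)=4\zeta g/(g+\zeta)^2$. Since $h_0=1$, the bound (10) gives $|G|\le e^{-T/K^2}$ for $|\zeta-1|\le\delta/4$.

The map $\zeta\mapsto(\zeta-1)/(\zeta+1+2c)$ takes the half-plane onto the unit disc. The image of the disc $|\zeta-1|\le\delta/4$ contains the centred disc of radius $\delta/20$, and the image of $\zeta=0$ has modulus $1/(1+2c)$. Hadamard's three-circles theorem gives
$$
\big|\mathcal D(e^{-2p-2u\cdot h})\big|=|G(0)|\le m^r\exp\Big(-\frac T{K^2}\cdot\frac{\log(1+2c)}{\log(20/\delta)}\Big)\le e^{-T/K^5}. \tag{11}
$$

*Step 3: moments.* For continuous $S$ on $[-1,1]^r$, set
$$
\Lambda(S)=\int S(\boldsymbol x)\prod_ae^{-2p(x_a)}\mu_a(x_a)\,d\boldsymbol x,\qquad\text{so that}\quad|\Lambda(S)|\le m^r\sup|S|.
$$
By (5), we may take $u=-\frac12\sum_{k=1}^rt_kv_k$ in (11) whenever $|t_k|\le m^{-C'k}$, for a suitable constant $C'$. Then (11) reads $|\Lambda(\Delta e^{t\cdot Q})|\le e^{-T/K^5}$. Let $n'=\lfloor T/K^7\rfloor$. For $w(\alpha)\le n'$, Cauchy's estimate gives
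$$
|\Lambda(\Delta Q^\alpha)|\le\alpha!\,m^{C'w(\alpha)}e^{-T/K^5}\le m^{Cn'}e^{-T/K^5}.
$$
Apply Lemma 4.3, with degree $n'$, to the functions $e^{2p-4K}\phi_j$, which are bounded by $1$ on $E_{1/K}$. We obtain
$$
\Big|\det\Big[\int\mu_a\phi_j\Big]\Big|\le e^{4Kr}m^{Cr^2}\big(m^{Cn'}e^{-T/K^5}+e^{-sn'/2}\big).
$$
Here $Cn'\log m\le CT/K^6$ and $sn'/2\ge T/(3K^{15})$. Also, $4Kr+Cr^2\log m\le rm\le T/\sqrt m$. The right-hand side is therefore at most $e^{-T/K^{16}}$. ∎

### 4.4 Approximation properties

**Theorem 4.1.** *In setting (I) or (II), the following holds with probability at least $1-C/m$. For every $f$ that is holomorphic and bounded on $E_{1/K}$ and real on $[-1,1]$, there is a $\gamma\in\mathbb R^{n_\theta}$ with*
$$
\|f-\gamma\cdot\Phi_{\rm NTK}\|\le e^{-m^2/K^{42}}|f|_{1/K},\qquad|\gamma|\le e^{m^2}|f|_{1/K}. \tag{12}
$$

**Proof.** For a set $J$ of neurons in layer $L$, let
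$$
\Phi_J\gamma=\sum_{i\in J}\sigma'(p_i)\,\gamma_i\cdot h,\qquad B_J=(I+e^{2m^2}\Phi_J\Phi_J^*)^{-1/2},
$$
where $\gamma_i\in\mathbb R^{m+1}$. The ridge regression formula gives
$$
\|B_Jg\|^2=\min_\gamma\big(\|g-\Phi_J\gamma\|^2+e^{-2m^2}|\gamma|^2\big). \tag{13}
$$
Thus $B_J$ has norm at most $1$, the quantity $\|B_Jg\|$ decreases as $J$ grows, and $\|B_J\Phi_J\gamma\|\le e^{-m^2}|\gamma|$. Choose disjoint sets $J_1,J_2$, each consisting of $k=\lfloor m/(2K)\rfloor$ neurons from (R3).

*First group.* For $i\in J_1$ and $c\in\mathbb R^R$, set $X_ic=\sigma'(p_i)\sum_jc_jq_{j-1}$. Then $\|X_ic\|\le m|c|$. By (5), we also have $|X_ic|_{1/K}\le m^{CR}|c|$, and $X_ic=\Phi_{\{i\}}\gamma$ with $|\gamma|\le m^{CR}|c|$.

Apply Lemma 4.1(i) to the maps $\Pi_nX_i$, where $n=\lfloor kR/4\rfloor\ge m^2/(9K^6)$. By (2) and (13), there are always an index $i$ and a subspace of dimension at least $R/2$ on which
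$$
\|B_{J_1\setminus\{i\}}X_ic\|\le m^{CR}\big(e^{-n/(2K)}+e^{-m^2}\big)|c|\le e^{-m^2/(20K^7)}|c| .
$$
For this $i$, the product of the $R$ singular values of $B_{J_1\setminus\{i\}}X_i$ is at most
$$
m^Re^{-Rm^2/(40K^7)}\le e^{-T},\qquad T=Rm^2/K^8.
$$
Let $\mathcal A_i$ be the event that this product is at most $e^{-T}$. The product is the volume appearing in Lemma 4.4, and $B_{J_1\setminus\{i\}}$ does not depend on the parameters of neuron $i$. By Lemma 4.1(ii), with probability at least $1-1/m$, some $B=B_{J_1\setminus\{i\}}$ satisfies the hypothesis of Lemma 4.4 with $r=R$.

Restrict $B$ to the polynomials of degree below $n_1=\lfloor m^2/K^{24}\rfloor$, and apply Lemma 4.4 to its first $R$ right singular vectors. By (c), the $R$th singular value is at most
$$
n_1e^{n_1/K}e^{-m^2/K^{24}}\le e^{-n_1/2}.
$$
By monotonicity and the min–max principle, the same bound holds for $B_{J_1}$. Hence there is a space $\mathcal Y$ with $\dim\mathcal Y<R$ such that
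$$
\operatorname{dist}(B_{J_1}g,\mathcal Y)\le e^{-n_1/2}\|g\|\qquad\text{for all polynomials } g \text{ of degree below } n_1. \tag{14}
$$

*Second group.* Condition on the neurons in $J_1$, and let $J=J_1\cup J_2$. By (2) and (14), each $B_{J_1}\sigma'(p_i)$ with $i\in J_2$ lies within $e^{-n_1/(3K)}$ of $\mathcal Y$. Since $R\le k/4$, Lemma 4.1(i) with $r=1$ applies to the projections of these vectors onto $\mathcal Y$. So there are always an $i\in J_2$ and coefficients $c_j$ with $\sum c_j^2\le4$ such that
$$
\Big\|B_{J_1}\Big[\sigma'(p_i)-\sum_{j\in J_2\setminus\{i\}}c_j\sigma'(p_j)\Big]\Big\|\le m\,e^{-n_1/(3K)}.
$$
It follows that
$$
\|B_{J\setminus\{i\}}\sigma'(p_i)\|\le m\,e^{-n_1/(3K)}+2e^{-m^2}\le e^{-m^2/K^{26}} .
$$
Now use Lemma 4.1(ii), followed by Lemma 4.4 with $r=1$ and $T=m^2/K^{26}$. With probability at least $1-1/m$, we obtain
$$
\|B_Jf\|\le e^{-m^2/K^{42}}|f|_{1/K}
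$$
for all $f$ as in the statement.

Finally, with probability at least $1-1/m$, every output weight has modulus at least $\delta m^{-2}$. By (1), the minimizer in (13) can then be expressed in the NTK features while increasing its coefficient norm by a factor of at most $m^2/\delta$. This proves (12). Including Lemma 4.2, the failure probability in setting (II) is at most $4/m$. ∎

**Remark 4.1.** The theorem also gives nearly optimal rates for finite smoothness. Let $n=\lfloor m^2/K^{42}\rfloor$. By (c) and (12), every polynomial $g$ of degree below $n$ lies within $e^{-n/2}\|g\|$ of $\mathcal S_{\rm NTK}$. Standard polynomial approximation [17] then gives, on the same event,
$$
\operatorname{dist}(f,\mathcal S_{\rm NTK})\le C_k\,(K^{42}/m^2)^k\,\|f\|_{H^k}.
$$
In contrast, any space of dimension at most $m+1$, including $\mathcal S_{\rm CK}$, has worst-case error at least $c_km^{-k}$ on the unit ball of $H^k$ [19].

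## 5 Function regression

### 5.1 Preliminaries

Let $\psi_k$ be the orthonormal Legendre polynomials, fix $\rho>0$, and draw the target
$$
f=\sum_{k\ge0}\xi_ke^{-\rho k}\psi_k,\qquad \xi_k\ \text{independent and uniform on }[-1,1]. \tag{15}
$$
Its law does not depend on $m$, and $|f|_{1/K}\le C$ by (c).

In setting (I), the network is independent of $f$. In setting (II), we allow $\theta_0$ to be trained on $f$ by any measurable, possibly randomized, procedure, subject to the following condition.

- **(B)** The regular network $\theta_0$ takes values in a fixed set of at most $2^{Kn_\theta}$ vectors, and the perturbation is independent of $(f,\theta_0)$.

For example, each trained parameter may be stored with $K$ bits. The kernel coefficients are unrestricted.

### 5.2 Two further lemmas

**Lemma 5.1.** *Let $n$ be sufficiently large, and let $\mathcal S$ be a fixed space of continuous functions with $\dim\mathcal S\le n/4$. Let $\|\cdot\|_*$ be either $\|\cdot\|$, or $\|\cdot\|_\nu$ with $N\ge5n^2$. Then*
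$$
\mathbb P\big(\operatorname{dist}_*(f,\mathcal S)\le\tfrac14e^{-(\rho+1)n}\big)\le e^{-n^2/2}.
$$

**Proof.** Condition on $\xi_k$ for $k\ge n$. Let $\mathcal S'$ be the $*$-orthogonal projection of $\mathcal S$ onto the polynomials of degree below $n$. If two vectors $\xi,\xi'\in[-1,1]^n$ both produce the event, the difference of their targets is such a polynomial. It lies within $\frac12e^{-(\rho+1)n}$ of $\mathcal S$, and hence of $\mathcal S'$.

By (3), the vector $\xi-\xi'$ then lies within $e^{-n}$ of a fixed subspace of $\mathbb R^n$ of dimension at most $n/4$. The ball of radius $2\sqrt n$ in that subspace has an $e^{-n}$-net of size at most $(5\sqrt n\,e^n)^{n/4}$. Fixing $\xi'$, we can cover the event by this many balls of radius $2e^{-n}$. Each has probability at most $(2e^{-n})^n$, and the product is at most $e^{-n^2/2}$. ∎

To obtain an explicit grid size, we also consider the ridge approximation $f^\lambda_{\rm NTK}=\hat\gamma\cdot\Phi_{\rm NTK}$, where $\hat\gamma$ minimizes
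$$
\|f-\gamma\cdot\Phi_{\rm NTK}\|_0^2+\lambda|\gamma|^2,\qquad\lambda=e^{-4m^2}.
$$

**Lemma 5.2.** *Suppose that $\theta$ lies in the cube about a regular network, that (12) holds, and that $N\ge m^5$. Then $\|f-f^\lambda_{\rm NTK}\|_\nu\le Ce^{-m^2/K^{42}}$ for $\nu=0,1$.*

**Proof.** By (R1) and the chain rule, every NTK feature is bounded by $m^C$ on $E_{1/K}$. Let $n=\lceil8Km^2\rceil$, so that $N\ge5n^2$. If $|\gamma|\le e^{2m^2}$, then (2) shows that $g=f-\gamma\cdot\Phi_{\rm NTK}$ is uniformly within $e^{-m^2}$ of $\Pi_ng$. By (3), each of $\|g\|,\|g\|_0,\|g\|_1$ is then at most four times any other, plus $Ce^{-m^2}$.

Applying this comparison to the $\gamma$ from (12) shows that the minimal ridge objective is at most $Ce^{-2m^2/K^{42}}\le1$. Hence $|\hat\gamma|\le e^{2m^2}$, and the comparison applies to $\hat\gamma$ as well. ∎

### 5.3 Performance comparison

**Theorem 5.1.** *Let $f$ be drawn from (15), and assume setting (I), or setting (II) with condition (B). With probability at least $1-C/m$, the following holds for all sufficiently large $N$, depending on $f$ and $\theta$, and for $\nu=0,1$:*
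$$
e^{-Cm^2}\le\|f-f_{\rm NTK}\|_\nu\le e^{-m^2/K^{43}},\qquad\|f-f_{\rm CK}\|_\nu\ge e^{-mK^2}. \tag{16}
$$
*For each fixed $N\ge m^5$ and $\tau$, the same bounds hold with probability at least $1-C/m$ when $f_{\rm NTK}$ is replaced by $f^\lambda_{\rm NTK}$. In both cases, the lower bound for $f_{\rm CK}$ holds for every element of $\mathcal S_{\rm CK}$.*

**Proof.** Condition on the network in setting (I), and on the perturbation in setting (II). This leaves the law of $f$ unchanged, and leaves at most $2^{Kn_\theta}$ possible networks. For each of them, apply Lemma 5.1 to $\mathcal S_{\rm CK}$ with $n=\lceil mK\rceil$, and to $\mathcal S_{\rm NTK}$ with $n=4n_\theta$. The total failure probability for each norm is at most
$$
2\cdot2^{KLm^2}e^{-m^2K^2/2}\le1/m .
$$
Outside this event, the distances from $f$ to the two spaces are at least $e^{-CmK}$ and $e^{-Cm^2}$ respectively. This applies to $\|\cdot\|$, and to $\|\cdot\|_\nu$ for any fixed $N\ge m^5$. Together with Theorem 4.1 and Lemma 5.2, it proves the assertion for fixed $N$.

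As $N\to\infty$, both discrete inner products converge to the $L^2$ inner product on the finite-dimensional span of $f$ and $\mathcal S_{\rm NTK}$. The discrete distances, and the training and test errors of the two kernel approximations, therefore converge to the corresponding $L^2$ distances. The first assertion follows from the lower bounds above and Theorem 4.1. ∎

We can now determine the best exponent in (4).

**Theorem 5.2.** *For every network and target with $\beta<1$, the factor $(1-\beta)^{-1}$ can be replaced by $(1-\beta^2)^{-1/2}$ in both inequalities of (4). Conversely, under the assumptions of Theorem 5.1, with probability at least $1-C/m$ and for all sufficiently large $N$, we have $\beta<1$ and*
$$
\frac{\|f-f_{\rm CK}\|_\nu}{\|f-f_{\rm NTK}\|_\nu}\ \ge\ (1-\beta^2)^{-\frac12+\frac{K^{46}}m}\ \ge\ e^{m^2/K^{44}}\qquad(\nu=0,1). \tag{17}
$$
*Consequently, neither inequality in (4) remains valid if $(1-\beta)^{-1}$ is replaced by $C_0(1-\beta)^{-a}$ with fixed $C_0$ and $a<1/2$.*

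**Proof.** Orthogonality gives $\|f-f_{\rm NTK}\|_0^2=(1-\beta^2)\|f\|_0^2$ and $\|f-f_{\rm CK}\|_0\le\|f\|_0$. This improves the first inequality of (4). In [1], $\beta$ enters the second inequality only through the first, so the improvement carries over.

For the converse, (16) shows that $\beta<1$ and that
$$
X:=\log(1-\beta^2)^{-1/2}=\log\frac{\|f\|_0}{\|f-f_{\rm NTK}\|_0}\ge\frac{m^2}{K^{43}}-mK^2\ge\frac{m^2}{2K^{43}} .
$$
For large $N$, we have $\|f-f_{\rm NTK}\|_1\le2\|f-f_{\rm NTK}\|_0$. Since $\|f\|_0\le C$, the logarithm of the ratio in (17) is at least
$$
X-2mK^2\ge X\,(1-4K^{45}/m).
$$
This proves (17).

Finally, fix $f$ and $\theta$ in this event and let $N\to\infty$. Then $f_{\rm CK}$ converges in a finite-dimensional space of smooth functions, so the additive term in (4) tends to zero. The two errors have positive limits, and $\beta$ has a limit below $1$. For large $m$, the bound (17) therefore rules out every exponent $a<1/2$. ∎

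## 6 Discussion

For the networks studied here, the number of digits that the CK can deliver is limited by the width, whereas the NTK attains the limit set by the number of weights, up to logarithms. In particular, the NTK of an untrained network approximates a typical analytic target more accurately than the CK of any trained network satisfying (B). Smoothness of the activation therefore does not by itself make the kernels interchangeable. The bounds of [1] remain valid, but their constants cannot be made moderate.

This does not contradict the experiments in [1]. The powers of $K$ are large and have not been optimized, and the coefficients in (12) may be exponentially large. The errors in (16) are far below double precision at large widths, so our results do not prevent both kernels from stalling at a common round-off level.

Several questions remain open. We have proved regularity at initialization, but not that a given optimizer preserves it. The explicit grid size $N\ge m^5$ uses a tiny ridge, and we have no explicit threshold for the unregularized approximation. Finally, Lemma 4.3 relies on the Vandermonde factorization, so inputs of higher dimension, including the classification problem of [1], would need a different argument.

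## Appendix A: Regularity at initialization

**Lemma A.1.** *If $A$ is sufficiently large in terms of $L$, a network drawn as in (I) is regular with probability at least $1-C/m$.*

**Proof.** The bound on the parameters follows from Gaussian tails. Given the preceding layer $z_1,\dots,z_d$, the pre-activations of the next layer are independent copies of
$$
p=\sigma_bg_0+\sigma_wd^{-1/2}\sum_{j=1}^dg_jz_j,
$$
where the $g_j$ are independent standard Gaussians. We use the fact that a centred Gaussian vector $X$ in a Hilbert space satisfies $\mathbb E\exp\big(\|X\|^2/(4\mathbb E\|X\|^2)\big)\le\sqrt2$.

*Condition (R1).* Suppose that the $z_j$ are holomorphic and bounded by $2$ on $E_t$, where $t$ is a fixed negative power of $\log m$. For the input layer, this holds with $t=1/\log m$. The norm of $p$ in $L^2(E_t)$, with respect to area, has second moment at most $C$. With probability at least $1-1/m$, all $m$ such norms are therefore at most $\log m$.

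By (a) and interior estimates for holomorphic functions, $|p|+|p'|\le Ct^{-4}\log m$ on $E_{t/2}$. Put $t'=t^4/\log^2m$. Since $p$ is real on $[-1,1]$, we have $|\operatorname{Im}p|\le1/8$ and $|p|\le1/t'$ on $E_{t'}$. In particular, $|\sigma(p)|_{t'}\le1$. Iterating $L$ times gives (R1) for a suitable $A$.

*Conditions (R2) and (R3).* We show by induction that, outside an event of probability $C/m$, each layer has two properties, with positive constants $C_1,c_1$ that depend on the layer but not on $m$:

- $d^{-1}\sum_j\|z_j\|_{H^2}^2\le C_1$;
- there is a set $J$ of at least $c_1d$ indices with $z_j'\ge c_1$ on $[-1,1]$.

Both hold for the input layer. Suppose they hold for the preceding layer. Then $\mathbb E\|p\|_{H^2}^2\le C$. By the Sobolev embedding, there is a constant $C_2$ such that $\sup|p|,\ \sup|p'|\le C_2$ with probability at least $1/2$.

Let $a=(C_2+1)/(\sigma_wc_1^2)$, and add $a/\sqrt d$ to each $g_j$ with $j\in J$. This increases $p'$ by at least $C_2+1$ and changes $p$ by at most $a\sigma_w$. The shift has length at most $a$. By the Cauchy–Schwarz inequality applied to the ratio of Gaussian densities, the shifted event has probability at least $e^{-a^2}/4$. On that event, $p'\ge1$ and $|p|\le C_2+a\sigma_w$, so $(\sigma(p))'$ is bounded below by a positive constant.

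Moreover, $\|\sigma(p)\|_{H^2}\le C(1+\|p\|_{H^2})^2$ has bounded fourth moment. Chebyshev's inequality over the $m$ independent neurons now gives both properties for the next layer, with failure probability at most $C/m$. It also shows that at least $m/4$ of these neurons have $\sup|p|\le C_2$. Conditions (R2) and (R3) follow because $K\to\infty$. ∎

To complete the reduction of (I) to (II), add an independent uniform perturbation from $[-\delta,\delta]^{n_\theta}$ to the Gaussian parameters. Each Gaussian coordinate has variance at least $1/(Cm)$, so this changes their law by at most $C\delta\sqrt{mn_\theta}\le1/m$ in total variation. Conditionally on a regular unperturbed network, the perturbed network is distributed as in (II). Theorem 4.1 in setting (I) thus follows from setting (II) and Lemma A.1.
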